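\documentclass[aip,amssymb,amsmath,preprint]{revtex4-1}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Hb}{\bar{\mathbb H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A direct proof of linear stability in a mean-field game model for homogeneous flocking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Grover, Bakshi and Theodorou showed that a steady state of their mean-field game for homogeneous flocking is linearly stable when a certain space-time integral operator is a contraction. We give a simpler proof, which uses no integral equation, Laplace transform or iteration. After a change of variables, the linearized forward-backward system reads $\ddot y=By$ with $B$ self-adjoint. The contraction condition makes $B$ positive, by the Cauchy--Schwarz inequality, and the solution is then $y(t)=e^{-t\sqrt B}y(0)$. The setting is the original one: gradient self-propulsion, a local operator with discrete spectrum, and mass-preserving perturbations that are square integrable against the steady density. In this setting, the same argument shows that positivity of $B$ is also necessary for linear stability, and it gives the optimal decay rate.
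\end{abstract}

\maketitle

\begin{quotation}
In a mean-field game, the density of a population evolves forward in time, while the plans of its members are computed backward from the future. Stability is therefore often studied by passing a disturbance repeatedly around this loop and asking whether it shrinks. For a flocking game with gradient self-propulsion, the linearized loop can be removed. Each normal mode of the density obeys Newton's equation for a particle in a quadratic potential. On a hill, exactly one initial velocity brings the particle to rest at the top, and the agents' control supplies that velocity. In a valley, a displaced particle oscillates forever. A steady state is linearly stable precisely when every mode sits on a hill.
\end{quotation}

\section{Introduction}
Mean-field games (MFG)\cite{LL,HCM} describe large populations of non-cooperative agents by a forward Fokker--Planck (FP) equation coupled to a backward Hamilton--Jacobi--Bellman (HJB) equation. When the cost rewards imitation, several steady states may coexist, and one has to decide which of them are stable. Yin et al.\cite{Yin} studied this question for coupled oscillators by a contraction method.

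Grover, Bakshi and Theodorou\cite{GBT} extended that method to a game modeled on the flocking equation of Barbaro et al.\cite{Barbaro} Their main result (Lemma III.2 of Ref.~\onlinecite{GBT}, with the norm formula preceding it) is that density and value perturbations decay if an explicit number $\|M\|$ is less than one. The proof integrates the HJB equation backward and the FP equation forward to obtain an operator $M$ on functions of space and time. It computes $\|M\|$ from a Laplace transform and a product of resolvents, and then formally inverts $I-M$ by a Neumann series. The eigenvalues of the system are located by a separate argument with Herglotz functions.

Later work treated multidimensional Langevin agents\cite{BGT} and, by Hamiltonian matrices and Riccati theory, a discretized model of inertial agents.\cite{GH} Closest to the present paper is the work of Cirant and De Bernardi,\cite{CD} since extended to two populations.\cite{GKM} For local couplings, they derive nonlinear turnpike estimates from a Lyapunov functional, and construct solutions on the torus by a fixed point argument. The nonlocal form of their positivity assumption (their Remark 1.5) corresponds to the condition $\omega>0$ below, and their functional involves the combination of density and value that we call $z$.

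This paper contributes a short proof of the theorem of Ref.~\onlinecite{GBT}, in which the linearized system is solved explicitly. The proof consists of a change of variables with one application of Cauchy--Schwarz (Lemma~\ref{lem:red}), a one-line comparison of norms (Lemma~\ref{lem:root}), and the scalar equation $\ddot Y=\nu Y$ (Theorem~\ref{thm:main}). Under the spectral assumptions of Ref.~\onlinecite{GBT}, it gives existence, uniqueness, the optimal decay rate and a necessary and sufficient criterion. The same change of variables replaces the Herglotz analysis. All statements concern the linearized equations.

The individual devices are classical. Eliminating one unknown to obtain an equation of second order in time goes back, for first-order MFG, to the Coll\`ege de France lectures of P.-L.~Lions. Our symmetrization is the one used for Bogoliubov excitation spectra,\cite{GS} and the comparison of norms is the square root case of the L\"owner--Heinz inequality.\cite{Heinz}

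\section{Uncontrolled formulation}\label{sec:unc}
We introduce the notation and the change of variables on the uncontrolled model.\cite{Barbaro} Let $x\in\mathbb R$ be the velocity, $\sigma>0$ the noise intensity, and $U(x)=\alpha(x^4/4-x^2/2)$, with $\alpha>0$, the self-propulsion potential. The density satisfies
\[
\partial_tf=\partial_x\big[(U'+x-\bar x)f\big]+\frac{\sigma^2}{2}\partial_{xx}f,\qquad \bar x(t)=\int xf\,dx .
\]
A steady state with mean $\mu$ is a probability density $f_\infty\propto\exp(-2\hat U/\sigma^2)$, where $\hat U=U+x^2/2-\mu x$.

Norms and inner products are those of $\mathbb H=L^2(\mathbb R,f_\infty dx)$, and $\Hb$ is the orthogonal complement of the constants. Let
\[
L_{loc}=-\hat U'\partial_x+\frac{\sigma^2}{2}\partial_{xx}
\]
be the self-adjoint operator with quadratic form $-\frac{\sigma^2}{2}\|\phi'\|^2$. As in Ref.~\onlinecite{GBT}, we work under the following standing property.
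\begin{itemize}
\item[(H)] The function $x$ belongs to $\mathbb H$, and $L_{loc}$ has an orthonormal basis of eigenfunctions $\xi_1=1,\xi_2,\dots$ with eigenvalues $0=\lambda_1>\lambda_2>\cdots\to-\infty$.
\end{itemize}
Define
\begin{equation}
A=-L_{loc}\big|_{\Hb},\qquad s=x-\mu,\qquad b=A^{1/2}s. \label{eq:Asb}
\end{equation}
The operator $A$ is positive with compact inverse. The vector $b\neq0$ is well defined, since $s$ and $s'=1$ are in $\mathbb H$. We write $g_i=\ip{g}{\xi_i}$ for the coefficients of a function $g$.

For $f=f_\infty(1+\epsilon\tilde f)$ with $\tilde f\in\Hb$, the linearized equation is $\partial_t\tilde f=-A\tilde f+\frac{2}{\sigma^2}\hat U'\ip{s}{\tilde f}$. Since $\hat U'=As$, the variable $y=A^{-1/2}\tilde f$ satisfies
\[
\dot y=-Ay+\frac{2}{\sigma^2}\,b\ip{b}{y}.
\]
The operator on the right is self-adjoint, so its spectrum is real. (For a detailed stability analysis of this model through its free energy, see Ref.~\onlinecite{Li}.) We now apply the same substitution to the game.

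\section{MFG Formulation}
In the game of Ref.~\onlinecite{GBT}, an agent follows $dx=(-U'(x)+u)\,dt+\sigma\,dw$, with $w$ a Brownian motion. It minimizes the long time average of $\beta(x-\bar x)^2+u^2/(2\sigma^2)$, where $\beta=1/(r\sigma^2)$ and $r>0$ is the control penalty. The optimal feedback is $u=-\sigma^2\partial_xv$, and the FP--HJB system is
\begin{align}
\partial_tf&=\partial_x\big[(U'+\sigma^2\partial_xv)f\big]+\frac{\sigma^2}{2}\partial_{xx}f,\label{eq:fp}\\
\partial_tv&=c-\beta(x-\bar x)^2+U'\partial_xv+\frac{\sigma^2}{2}(\partial_xv)^2-\frac{\sigma^2}{2}\partial_{xx}v,\label{eq:hjb}
\end{align}
where $c$ is the optimal average cost.

Fix a steady state $(f_\infty,v_\infty)$ with arbitrary mean $\mu$. Again $f_\infty\propto\exp(-2\hat U/\sigma^2)$, now with $\hat U=U+\sigma^2v_\infty$, and we use the notation of Section~\ref{sec:unc} for this $\hat U$. Multiplication by $\sqrt{f_\infty}$ transforms $-L_{loc}$ into $-\frac{\sigma^2}{2}\partial_{xx}+V$, where, by Eq.~(\ref{eq:hjb}),
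\begin{equation}
V=\frac{(\hat U')^2}{2\sigma^2}-\frac{\hat U''}{2}=\frac{(U')^2}{2\sigma^2}-\frac{U''}{2}+\beta(x-\mu)^2-c. \label{eq:V}
\end{equation}
This is a confining polynomial. The spectrum is therefore discrete and simple and the ground state $\sqrt{f_\infty}$ decays rapidly, so (H) holds. The stability analysis uses only (H), and applies to any other potential $U$ for which (H) is true.

\subsection{Stability Analysis}
Substituting $f=f_\infty(1+\epsilon\tilde f)$ and $v=v_\infty+\epsilon\tilde v$ in Eqs.~(\ref{eq:fp},\ref{eq:hjb}) gives, to first order,
\begin{equation}
\partial_t\tilde f=L_{loc}(\tilde f+2\tilde v),\qquad \partial_t\tilde v=-L_{loc}\tilde v+2\beta s\ip{x}{\tilde f}. \label{eq:lin}
\end{equation}
Both $\ip{\tilde f}{1}$ and $\ip{\tilde v}{1}$ are conserved. The first vanishes for mass-preserving perturbations, and the second vanishes under the terminal condition $\tilde v(t)\to0$. We therefore work in $\Hb$, where $\ip{x}{\tilde f}=\ip{s}{\tilde f}$.

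A \emph{solution} is a continuous map $(\tilde f,\tilde v):[0,\infty)\to\Hb\times\Hb$ that satisfies Eq.~(\ref{eq:lin}) when tested against each $\xi_i$. This includes strong and mild solutions. Integrating in time and approximating by finite sums of the $\xi_i$ shows that any element of the domain $D(A)$ may then be used as a test function. The steady state is \emph{linearly stable} if, for each $\tilde f(0)\in\Hb$, there is exactly one solution with $\tilde v(t)\to0$, and this solution has $\tilde f(t)\to0$.

Set
\begin{equation}
B=A^2-4\beta\,b\ip{b}{\cdot},\qquad
\omega=1-4\beta\|A^{-1}b\|^2=1+4\beta\sum_{i\ge2}\frac{\ip{x}{\xi_i}^2}{\lambda_i}. \label{eq:B}
\end{equation}
As a bounded symmetric perturbation of $A^2$, the operator $B$ is self-adjoint on $D(A^2)$ with compact resolvent. It has an orthonormal eigenbasis $e_2,e_3,\dots$ with eigenvalues $\nu_2\le\nu_3\le\cdots$.

\begin{lemma}\label{lem:red}
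Assume (H).
\begin{itemize}
\item[(i)] A continuous $\Hb$-valued pair $(\tilde f,\tilde v)$ is a solution if and only if $y=A^{-1/2}\tilde f$ and $z=\tilde f+2\tilde v$ satisfy, for all $\phi\in D(A^2)$,
\begin{equation}
\frac{d}{dt}\ip{y}{\phi}=-\ip{z}{A^{1/2}\phi},\qquad \frac{d^2}{dt^2}\ip{y}{\phi}=\ip{y}{B\phi}. \label{eq:second}
\end{equation}
\item[(ii)] For all $\phi\in D(A^2)$,
\begin{equation}
\omega\|A\phi\|^2\le\ip{\phi}{B\phi}\le\|A\phi\|^2. \label{eq:pos}
\end{equation}
Moreover, $\nu_2$ is positive, zero or negative according as $\omega$ is.
\end{itemize}
\end{lemma}
\begin{proof}
(i) In terms of $z$, Eq.~(\ref{eq:lin}) reads
\[
\partial_t\tilde f=-Az,\qquad \partial_tz=-A\tilde f+4\beta s\ip{s}{\tilde f}.
\]
Test the first equation against $A^{-1/2}\phi$ and the second against $A^{1/2}\phi$. Since $\ip{s}{\tilde f}=\ip{b}{y}$, this gives Eq.~(\ref{eq:second}). Conversely, Eq.~(\ref{eq:second}) with $\phi=\xi_i$ gives back the $i$th components of these two equations.

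(ii) We have $\ip{\phi}{B\phi}=\|A\phi\|^2-4\beta\ip{A^{-1}b}{A\phi}^2$. Cauchy--Schwarz gives Eq.~(\ref{eq:pos}), with equality on the left at $\phi=A^{-2}b$. The sign of $\nu_2=\min_{\|\phi\|=1}\ip{\phi}{B\phi}$ follows.
\end{proof}

\subsubsection{Eigenspectrum of the reduced operator}
We first recover the description of the spectrum in Lemma III.1 of Ref.~\onlinecite{GBT}. The stability proof does not depend on it.

By Lemma~\ref{lem:red}(i), extended to complex-valued functions, Eq.~(\ref{eq:lin}) has a nonzero solution proportional to $e^{\lambda t}$ exactly when $\lambda^2$ is an eigenvalue of $B$. Thus the eigenvalues of the forward-backward system are the numbers $\pm\sqrt{\nu_k}$, and each is real or purely imaginary. If $\lambda\notin\{\pm\lambda_i:i\ge2\}$, the equation $Be=\lambda^2e$ says that $e=4\beta\ip{b}{e}(A^2-\lambda^2)^{-1}b$. It has a nonzero solution if and only if
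\[
h(\lambda)\equiv1+4\beta\sum_{i\ge2}\frac{\lambda_i\ip{x}{\xi_i}^2}{\lambda_i^2-\lambda^2}=0 .
\]
This is the characteristic equation of Ref.~\onlinecite{GBT}, and $h(0)=\omega$.

\begin{lemma}\label{lem:spec}
Assume (H).
\begin{itemize}
\item[(i)] If no $\ip{x}{\xi_j}$ with $j\ge2$ vanishes, then $h$ has roots $\pm\delta_i$ with $\delta_i\in(\lambda_{i+1},\lambda_i)$, for every $i\ge2$.
\item[(ii)] If $\omega>0$ and $\ip{x}{\xi_2}\ne0$, then $h$ has roots $\pm\delta_1$ with $\delta_1\in(\lambda_2,0)$.
\item[(iii)] If $\omega<0$, then $h$ has a pair of nonzero purely imaginary roots.
\end{itemize}
\end{lemma}
\begin{proof}
We have $B\le A^2$, with equality on the hyperplane $b^\perp$. The min-max principle gives $\nu_i\le\lambda_i^2\le\nu_{i+1}$.

If $\ip{x}{\xi_j}\neq0$, that is $b_j\ne0$, then $\lambda_j^2$ is not an eigenvalue of $B$. Indeed, pairing $Be=\lambda_j^2e$ with $\xi_j$ gives $\ip{b}{e}=0$. Then $A^2e=\lambda_j^2e$, so $e$ is a multiple of $\xi_j$ orthogonal to $b$, and $e=0$.

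Now take $\delta_i=-\sqrt{\nu_{i+1}}$ in (i) and (ii), and $\pm\sqrt{\nu_2}$ in (iii). The sign of $\nu_2$ is given by Lemma~\ref{lem:red}(ii).
\end{proof}

\subsubsection{Explicit solution of the linearized forward-backward system}
When $B$ is positive, the decaying solution of $\ddot y=By$ is $e^{-t\sqrt B}y(0)$. To return from $y$ to $\tilde f$, we take square roots in Eq.~(\ref{eq:pos}). The required inequality is classical,\cite{Heinz} and we include its proof.

\begin{lemma}\label{lem:root}
Let $X,T$ be positive self-adjoint operators with compact inverses. Suppose that $D(X^2)=D(T^2)$ and that $\|X\phi\|\le\|T\phi\|$ on this domain. Then $D(T^{1/2})\subset D(X^{1/2})$, and $\|X^{1/2}\phi\|\le\|T^{1/2}\phi\|$ on $D(T^{1/2})$.
\end{lemma}
\begin{proof}
Let $\phi$ be a finite sum of eigenvectors of $T$, and put $\phi_t=e^{-tT}\phi$. Differentiating $\ip{\phi_t}{X\phi_t}$ and $\ip{\phi_t}{T\phi_t}$ gives
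\[
\ip{\phi}{X\phi}=2\int_0^\infty\ip{X\phi_t}{T\phi_t}\,dt\le2\int_0^\infty\|T\phi_t\|^2dt=\ip{\phi}{T\phi}.
\]
Such sums are dense in $D(T^{1/2})$ for the graph norm, and $X^{1/2}$ is closed.
\end{proof}

The contraction constant of Ref.~\onlinecite{GBT} is the number
\begin{equation}
\|M\|=4\beta\|x\|\Big(\sum_{i\ge2}\frac{\ip{x}{\xi_i}^2}{\lambda_i^2}\Big)^{1/2}=4\beta\|x\|\,\|A^{-1}s\|. \label{eq:M}
\end{equation}
Part (iii) of the next theorem contains the main result of that paper.

\begin{theorem}\label{thm:main}
Consider Eq.~(\ref{eq:lin}) at a steady state satisfying (H).
\begin{itemize}
\item[(i)] If $\omega>0$, then for each $\tilde f(0)\in\Hb$ there is exactly one solution with $\tilde v$ bounded in $\Hb$. It satisfies
\begin{equation}
\|\tilde f(t)\|\le\omega^{-1/4}e^{-\sqrt{\nu_2}\,t}\|\tilde f(0)\|,\qquad
\|\tilde v(t)\|\le\frac{1-\sqrt\omega}{2}\|\tilde f(t)\|. \label{eq:decay}
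\end{equation}
The rate $\sqrt{\nu_2}$ is optimal, and is at least $\sqrt\omega\,|\lambda_2|$.
\item[(ii)] If $\omega\le0$, then no solution with $\ip{\tilde f(0)}{A^{-1/2}e_2}\neq0$ has $\tilde f(t)\to0$.
\item[(iii)] The steady state is linearly stable if and only if $\omega>0$. In particular, it is linearly stable if $\|M\|<1$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By Eq.~(\ref{eq:pos}), $\nu_2\ge\omega\lambda_2^2>0$. Let $S=\sqrt B$.

\emph{Existence and decay.} Eq.~(\ref{eq:pos}) says that $\sqrt\omega\|A\phi\|\le\|S\phi\|\le\|A\phi\|$. Apply Lemma~\ref{lem:root} to both inequalities. It shows that $D(S^{1/2})=D(A^{1/2})$, so that $W=S^{1/2}A^{-1/2}$ is a bijection of $\Hb$, and that
\begin{equation}
\omega^{1/4}\|g\|\le\|Wg\|\le\|g\|\qquad(g\in\Hb). \label{eq:W}
\end{equation}
Define the continuous functions
\begin{equation}
\tilde f(t)=W^{-1}e^{-tS}W\tilde f(0),\qquad \tilde v(t)=\tfrac12(W^*W-I)\tilde f(t). \label{eq:sol}
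\end{equation}
Then $y(t)=e^{-tS}y(0)$, which satisfies the second identity in Eq.~(\ref{eq:second}). Also $z=W^*W\tilde f$, so
\[
\ip{z}{A^{1/2}\phi}=\ip{S^{1/2}y}{S^{1/2}\phi}=\ip{y}{S\phi}=-\frac{d}{dt}\ip{y}{\phi},
\]
which is the first identity. Hence Eq.~(\ref{eq:sol}) is a solution, and Eq.~(\ref{eq:W}) gives Eq.~(\ref{eq:decay}). The datum $\tilde f(0)=A^{1/2}e_2$ decays exactly like $e^{-\sqrt{\nu_2}\,t}$.

\emph{Uniqueness.} For any solution,
\[
\frac{d}{dt}y_i^2=-2\tilde f_i(\tilde f_i+2\tilde v_i)\le-\tilde f_i^2+4\tilde v_i^2\le-|\lambda_2|y_i^2+4\tilde v_i^2 .
\]
Integrating and summing over $i$ gives $\|y(t)\|^2\le\|y(0)\|^2+4|\lambda_2|^{-1}\sup\|\tilde v\|^2$. So if $\tilde v$ is bounded, each $Y=\ip{y}{e_k}$ is a bounded solution of $\ddot Y=\nu_kY$. This forces $Y(t)=e^{-\sqrt{\nu_k}\,t}Y(0)$. Thus $y$ is determined by $\tilde f(0)$, and the first identity in Eq.~(\ref{eq:second}) determines $z$.

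(ii) Now $\nu_2\le0$. The function $Y=\ip{y}{e_2}=\ip{\tilde f}{A^{-1/2}e_2}$ solves $\ddot Y=\nu_2Y$, so it is affine or periodic. As $Y(0)\ne0$, it does not tend to zero.

(iii) The equivalence follows from (i) and (ii). Finally, $1-\omega=4\beta\ip{x}{A^{-1}s}\le\|M\|$ by Cauchy--Schwarz.
\end{proof}

\subsection{Evaluation of the Criterion}
The number $\omega$ can be computed from the steady density alone. Let $\Phi(x)=\int_x^\infty(p-\mu)f_\infty(p)\,dp$ and $g=A^{-1}s$. The equation $Ag=s$ reads $-\frac{\sigma^2}{2}(f_\infty g')'=sf_\infty$, so $\frac{\sigma^2}{2}f_\infty g'-\Phi$ is constant. The constant is zero, because $f_\infty g'$ is integrable and $\Phi$ vanishes at infinity. Since $\ip{s}{g}=\frac{\sigma^2}{2}\|g'\|^2$, we obtain
\[
\omega=1-\frac{8\beta}{\sigma^2}\int_{\mathbb R}\frac{\Phi(x)^2}{f_\infty(x)}\,dx .
\]

For the quartic potential with $\alpha>0$, the inequality $1-\omega\le\|M\|$ is strict. Equality would make $x$ a multiple of $A^{-1}s$. Then $\hat U'=Ax$ would be linear and $V$ quadratic, whereas the right side of Eq.~(\ref{eq:V}) has degree six. Hence $\|M\|>1$ at any steady state of this model that lies on the stability threshold $\omega=0$.

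As a check on the constants, take $U=0$. Eq.~(\ref{eq:V}) is solved by $\hat U=\kappa(x-\mu)^2/2$ with $\kappa=\sigma\sqrt{2\beta}$, for every $\mu$. Here $As=\kappa s$ and $\|s\|^2=\sigma^2/(2\kappa)$, so $\omega=1-2\beta\sigma^2/\kappa^2=0$. The neutral mode is the expected one: without self-propulsion, shifting the mean velocity of a steady flock gives another steady flock.

\section{Conclusions}
Under the standing property (H), the linearized flocking game is equivalent to $\ddot y=By$, where $B$ is a self-adjoint rank-one perturbation of $L_{loc}^2$ on mean-zero functions. Both the stability theorem and the eigenvalue lemma of Ref.~\onlinecite{GBT} follow from this equation. Linear stability is lost exactly when the lowest eigenvalue of $B$ reaches zero, that is, when a pair of real eigenvalues of the forward-backward system meets at the origin.

In the stable case, Eq.~(\ref{eq:sol}) also puts the linearized equilibrium in causal form, since the value perturbation is a fixed bounded operator applied to the current density perturbation. For matrices, $P=W^*W$ is the familiar positive solution\cite{Bhatia} of the Riccati equation $PAP=A-4\beta s\ip{s}{\cdot}$.

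The argument relies on the self-adjointness of $L_{loc}$ and the symmetry of the linearized coupling. It does not cover inertial models such as that of Ref.~\onlinecite{GH}, where these properties fail, and it does not address nonlinear stability.

\end{document}
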